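\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\begin{frontmatter}

\title{A short proof of a corrected ensemble maximum principle for Bayesian input design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the maximum principle stated by Sacchelli and Scagliotti for control-affine ensembles with a Gaussian parameter. A planar counterexample shows that it is false as stated. We prove its conclusion, for any prior, when convexity of the averaged cost is replaced by an integrable upper bound on the difference quotients of the individual costs. The bound holds if each individual cost is convex. It also holds for the whole linear Gaussian class that motivated the statement, and for a nonlinear extension of this class that needs no convexity. The proof consists of one integration by parts and Fatou's lemma. Under the original hypotheses alone, we show that the maximum condition holds in a limiting form.
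\end{abstract}
\end{frontmatter}

\section{Introduction}

In Bayesian input design, the input has to be chosen before the parameter of the system is known. Averaging the cost over the prior turns this choice into an ensemble optimal control problem, in which one control drives a whole family of systems. An optimal control is then expected to maximize the average of their Hamiltonians.

The obstacle is that a Gaussian prior has unbounded support, so that even linearly parameterized dynamics admit no bounds uniform in the parameter. Such bounds are used in both of the usual approaches. The first approximates the prior by finitely supported measures and passes to the limit in Pontryagin's maximum principle (PMP), through Ekeland's principle \citep{BK} or $\Gamma$-convergence \citep{Sca}. The second establishes Fr\'echet differentiability of the control-to-state map and differentiates the cost; see \cite{SSu} for risk-averse problems, and \citet[Proposition~4.2, Remark~5.7]{AMS} for averaged terminal costs. These last two works, which are the closest to ours in method, require a Lipschitz constant for the vector fields that is independent of the parameter.

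\citet[Theorem~4.5]{SS} state a PMP for Gaussian priors without uniform bounds. Their main hypotheses are a square-integrable bound on the trajectories and convexity of the averaged cost. Their argument combines atomic approximation, $\Gamma$-convergence, a quadratic penalty, strong convergence of the penalized minimizers, and the finite-dimensional PMP.

This statement cannot be proved in its full generality, because it is false. In Proposition~\ref{P:counter}, all of its hypotheses hold and all expectations in its conclusion are finite, yet the unique minimizer violates the maximum condition at almost every time. Either a hypothesis or the conclusion has to change.

In this paper, we treat both options, for smooth vector fields of linear growth whose trajectories have a square-integrable bound. Theorem~\ref{T:PMP} keeps the conclusion, and replaces convexity of the averaged cost by a one-sided integrable bound on the individual costs. This bound follows from convexity for each value of the parameter, which is what \cite{SS} verify for their linear systems, so their application is fully covered. Theorem~\ref{T:limit} adds no hypothesis, and gives the maximum condition with a limit left outside the expectation.

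The proof of Theorem~\ref{T:PMP} uses no approximation of the prior, no compactness argument and no finite-dimensional PMP. It also differentiates neither the control-to-state map nor the averaged cost. Its two ingredients are classical. One is an increment formula for the cost of a single system, of the kind introduced by \cite{Roz}. The other is a limit of difference quotients under the integral sign, as in \cite{Ber} for convex integrands (see also \citealp{RW}) and in \citet[Section~2.7]{Cla} for Lipschitz ones. What we add is the observation that an upper bound on the quotients suffices, since optimality then forces the switching functions to be integrable.

\section{Averaged control problem}

\subsection{Setting}

Fix $T,\alpha>0$, a continuous function $\psi\colon[0,T]\to\R^m$, and a Borel probability measure $\mu$ on $\R^d$. Let $U=[-1,1]^m$ and $\U=L^\infty([0,T],U)$. For $\theta\in\R^d$ and $u\in\U$, let $x_u^\theta\colon[0,T]\to\R^n$ solve
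\begin{equation}\label{E:state}
\dot x=f_u^\theta(x):=f_0^\theta(x)+\sum_{i=1}^m u_if_i^\theta(x),\qquad x(0)=0.
\end{equation}
The problem is to minimize $\J_\mu(u)=\E_\mu[\J^\theta(u)]$ over $\U$, where
\begin{equation*}
\J^\theta(u)=-\langle\psi,u\rangle_{L^2}+\alpha\|x_u^\theta\|_{L^2}^2 .
\end{equation*}
In input design, the first term rewards information and the second penalizes large states. Two assumptions make the problem well defined.

\begin{assumption}\label{A:f}
Each map $(\theta,x)\mapsto f_i^\theta(x)$ is smooth, and $\sup_x|f_i^\theta(x)|/(1+|x|)<\infty$ for every $\theta$.
\end{assumption}

\begin{assumption}\label{A:a}
Some Borel function $a\colon\R^d\to[0,\infty)$ with $\E_\mu[a^2]<\infty$ satisfies $|x_u^\theta(t)|\le a(\theta)$ for all $t$, $\theta$ and $u\in\U$.
\end{assumption}

\textit{Notation.} We use the norms $\|u\|_{L^\infty}=\max_i\|u_i\|_{L^\infty}$ and $\|s\|_{L^1}=\sum_i\|s_i\|_{L^1}$. Signs are taken componentwise, so that $\langle s,\sgn s\rangle_{L^2}=\|s\|_{L^1}$. The sets
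\begin{equation*}
K_R=\{\theta\in\R^d\mid|\theta|\le R,\ a(\theta)\le R\}
\end{equation*}
increase to $\R^d$ as $R\to\infty$. For all $u\in\U$,
\begin{equation}\label{E:M}
|\J^\theta(u)|\le M(\theta):=\|\psi\|_{L^1}+\alpha Ta(\theta)^2,
\end{equation}
and $M$ is $\mu$-integrable.

\subsection{Hamiltonian point of view}\label{S:ham}

The Hamiltonian of the system with parameter $\theta$ is
\begin{equation*}
H^\theta(t,x,p,p_0,w)=\langle p,f_w^\theta(x)\rangle-p_0\langle\psi(t),w\rangle+p_0\alpha|x|^2,
\end{equation*}
and the adjoint equation along a control $u$ is
\begin{equation}\label{E:adjoint}
\dot p=-\partial_xH^\theta(t,x_u^\theta,p,p_0,u),\qquad p(T)=0.
\end{equation}
This equation is linear in $(p,p_0)$ with bounded coefficients. It has exactly one solution for each $p_0$, and this solution vanishes if $p_0=0$. Up to a positive factor, there is thus a single nontrivial multiplier with $p_0\le0$. We fix $p_0=-1$, omit it from the notation, and call the solution $p_u^\theta$.

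The curves $x_u^\theta,p_u^\theta$ are Lipschitz in time. By Gr\"onwall's lemma, they depend continuously on $(\theta,u)\in\R^d\times\U$ for the uniform norms, which settles all measurability questions below. Set
\begin{equation*}
h_u^\theta(t,w)=H^\theta(t,x_u^\theta(t),p_u^\theta(t),w).
\end{equation*}
This function is affine in $w$. Its gradient in $w$ is the switching function $\sigma_u^\theta(t)\in\R^m$, with components
\begin{equation*}
\psi^i(t)+\big\langle p_u^\theta(t),f_i^\theta(x_u^\theta(t))\big\rangle,\qquad1\le i\le m.
\end{equation*}

The only part of a PMP that needs proof is therefore the maximum condition at a minimizer $u^*$: for a.e.\ $t$,
\begin{equation}\label{E:max}
\max_{w\in U}\E_\mu\big[h_{u^*}^\theta(t,w)\big]\le\E_\mu\big[h_{u^*}^\theta(t,u^*(t))\big].
\end{equation}
\citet[Theorem~4.5]{SS} assert \eqref{E:max} for Gaussian $\mu$, under Assumptions~\ref{A:f}, \ref{A:a} and the following two conditions.\footnote{They also describe the extremals as $C^1$ in time. We read this as absolutely continuous, since $\dot x$ generally jumps when the control switches.}
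\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The functions $a$ and $\theta\mapsto\sup_{u,t}|\partial_\theta x_u^\theta(t)|$ are locally bounded.
\item\label{S2} The map $u\mapsto\E_\mu[\|x_u^\theta\|_{L^2}^2]$ is convex on $\U$.
\end{enumerate}

To measure how far $w\in U$ is from maximizing the linear form given by $s\in\R^m$, we write
\begin{equation}\label{E:gap}
\Delta(s,w)=\max_{w'\in U}\langle s,w'-w\rangle=\sum_{i=1}^m(|s_i|-s_iw_i)\ge0.
\end{equation}

\section{Classical first variation}

We start with a single system, for which $-\sigma_u^\theta$ is the gradient of the cost. This fact is standard, and we include a proof that avoids the linearized dynamics.

\begin{lemma}\label{L:var}
Let Assumptions~\ref{A:f} and~\ref{A:a} hold. For each $R>0$ there is $C_R$ such that, for all $\theta\in K_R$ and $u,v\in\U$,
\begin{equation*}
\big|\J^\theta(v)-\J^\theta(u)+\langle\sigma_u^\theta,v-u\rangle_{L^2}\big|\le C_R\|v-u\|_{L^\infty}^2.
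\end{equation*}
\end{lemma}

\begin{pf}
Omit $\theta$, and write $x=x_u$, $p=p_u$, $y=x_v$ and $\delta=\|v-u\|_{L^\infty}$. Both trajectories stay in the closed ball of radius $R$. There, the $f_i$ and their first two derivatives are bounded uniformly in $|\theta|\le R$. Hence $|\dot p|\le C(1+|p|)$ and $|\dot y-\dot x|\le C(|y-x|+\delta)$. Gr\"onwall's lemma gives $p=O(1)$ and $y-x=O(\delta)$, uniformly in $t,u,v$ and $\theta\in K_R$.

Let $G(t,\xi)=\langle\dot p(t),\xi\rangle+H(t,\xi,p(t),u(t))$. The running cost of $v$ equals $\langle p,\dot y\rangle-H(t,y,p,v)$. Integrate by parts, using $y(0)=p(T)=0$. Since $H$ is affine in the control,
\begin{equation*}
\J(v)=-\int_0^T\Big(G(t,y)+\langle\partial_wH(t,y,p),v-u\rangle\Big)\diff t .
\end{equation*}
In particular, $\J(u)=-\int_0^TG(t,x)\diff t$. Equation~\eqref{E:adjoint} says that $\partial_\xi G(t,x(t))=0$, so $G(t,y)-G(t,x)=O(\delta^2)$ by Taylor's formula. Finally, $\partial_wH(t,y,p)=\sigma_u+O(\delta)$. Subtracting $\J(u)$ from $\J(v)$ gives the claim.
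\end{pf}

\section{Ensemble maximum principle}

\subsection{Corrected statement}

To average Lemma~\ref{L:var} over $\theta$, we need to limit the rate at which the individual costs can increase away from the minimizer $u^*$. The following assumption replaces both \ref{S1} and \ref{S2}.

\begin{assumption}\label{A:k}
There is a $\mu$-integrable function $k$ such that, for all $\theta\in\R^d$, $v\in\U$ and $\varepsilon\in(0,1]$,
\begin{equation}\label{E:k}
\J^\theta\big(u^*+\varepsilon(v-u^*)\big)-\J^\theta(u^*)\le\varepsilon k(\theta).
\end{equation}
\end{assumption}

\begin{theorem}\label{T:PMP}
Let $u^*$ minimize $\J_\mu$ over $\U$, and let Assumptions~\ref{A:f}, \ref{A:a} and~\ref{A:k} hold. For every $\theta$, let $(x_{u^*}^\theta,p_{u^*}^\theta)$ solve the Hamiltonian system \eqref{E:state}, \eqref{E:adjoint} with $p_0=-1$. Then, for a.e.\ $t$, the map $\theta\mapsto\sigma_{u^*}^\theta(t)$ is $\mu$-integrable and
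\begin{equation}\label{E:maxdiff}
\max_{w\in U}\E_\mu\big[h_{u^*}^\theta(t,w)-h_{u^*}^\theta(t,u^*(t))\big]=0 .
\end{equation}
In particular, \eqref{E:max} holds at almost every time at which its right-hand side is defined.
\end{theorem}

The terms of the Hamiltonian that do not involve the control cancel in \eqref{E:maxdiff}, so they need not be integrable. We first describe the scope of the theorem. The next proposition is not used in its proof.

\begin{proposition}\label{P:cases}
Under Assumption~\ref{A:f}, each of the following conditions implies Assumption~\ref{A:k} at every $u^*\in\U$.
\begin{enumerate}[label=(\roman*)]
\item\label{C:convex} Assumption~\ref{A:a} holds, and $u\mapsto\|x_u^\theta\|_{L^2}^2$ is convex on $\U$ for each $\theta$.
\item\label{C:dom} Assumption~\ref{A:a} holds, and $\|\sigma_u^\theta\|_{L^1}\le g(\theta)$ for all $\theta$ and $u\in\U$, with $g$ $\mu$-integrable.
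\item\label{C:gauss} The measure $\mu$ is Gaussian and, for some $L$ and all $i,\theta,x$,
\begin{equation*}
|f_i^\theta(0)|+|\partial_xf_i^\theta(x)|\le L(1+|\theta|).
\end{equation*}
\end{enumerate}
In case~\ref{C:gauss}, Assumption~\ref{A:a} also holds, and the expectations in \eqref{E:max} are finite.
\end{proposition}

\begin{pf}
In case~\ref{C:convex}, the left-hand side of \eqref{E:k} is at most $\varepsilon(\J^\theta(v)-\J^\theta(u^*))$. By \eqref{E:M}, we can take $k=2M$.

In case~\ref{C:dom}, let $u_\varepsilon=u^*+\varepsilon(v-u^*)$. By Lemma~\ref{L:var}, the function $\varepsilon\mapsto\J^\theta(u_\varepsilon)$ has derivative $\langle\sigma_{u_\varepsilon}^\theta,u^*-v\rangle_{L^2}$ on $[0,1]$. We can take $k=2g$.

In case~\ref{C:gauss}, let $\Lambda=(m+1)L(1+|\theta|)$. Along any control, $|\dot x|\le\Lambda(1+|x|)$ and $|\dot p|\le\Lambda|p|+2\alpha|x|$. Hence
\begin{equation*}
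1+|x|\le e^{\Lambda T},\quad|f_i^\theta(x)|\le\Lambda e^{\Lambda T},\quad|p|\le2\alpha Te^{2\Lambda T}.
\end{equation*}
So $x_u^\theta$, $\sigma_u^\theta$ and $h_u^\theta$ are bounded by $Ce^{C|\theta|}$, uniformly in $t$, $u\in\U$ and $w\in U$. This bound is square-integrable for a Gaussian measure, and \ref{C:dom} applies.
\end{pf}

\begin{remark}\label{R:linear}
The systems $\dot x=A^\theta x+B^\theta u$, with $A^\theta,B^\theta$ affine in a Gaussian parameter $\theta$, satisfy \ref{C:gauss} and \ref{C:convex}. This is the class of \citet[Proposition~4.6]{SS}. For it, \eqref{E:max} holds with no further hypothesis, and the switching law derived in that paper is justified.
\end{remark}

\begin{pf}(Proof of Theorem~\ref{T:PMP}.)
Write $\sigma^\theta=\sigma_{u^*}^\theta$ and let $v\in\U$. The quotients
\begin{equation*}
Q_\varepsilon(\theta)=\frac{\J^\theta\big(u^*+\varepsilon(v-u^*)\big)-\J^\theta(u^*)}{\varepsilon}
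\end{equation*}
are at most $k(\theta)$, and have nonnegative mean because $u^*$ is a minimizer. By Lemma~\ref{L:var}, as $\varepsilon\to0$ they converge for every $\theta$ to
\begin{equation*}
D_v(\theta)=\langle\sigma^\theta,u^*-v\rangle_{L^2}.
\end{equation*}
Fatou's lemma, applied to $k-Q_\varepsilon\ge0$, gives $\E_\mu[k-D_v]\le\E_\mu[k]$. Thus
\begin{equation}\label{E:fatou}
D_v\le k,\qquad D_v\in L^1(\mu),\qquad\E_\mu[D_v]\ge0 .
\end{equation}

The first inequality holds for every pair $(\theta,v)$. For each $\theta$ we may therefore choose $v=-\sgn\sigma^\theta$ in it, and obtain
\begin{equation*}
\|\sigma^\theta\|_{L^1}\le k(\theta)-D_0(\theta).
\end{equation*}
The right-hand side is integrable, by \eqref{E:fatou} with $v=0$. By Fubini's theorem, $s(t)=\E_\mu[\sigma^\theta(t)]$ exists for a.e.\ $t$, and $\E_\mu[D_v]=\langle s,u^*-v\rangle_{L^2}$ for all $v\in\U$.

With $v=\sgn s$, the last inequality in \eqref{E:fatou} now reads
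\begin{equation*}
\int_0^T\Delta(s(t),u^*(t))\diff t\le0 .
\end{equation*}
Since $\Delta\ge0$, we get $\Delta(s(t),u^*(t))=0$ for a.e.\ $t$, which is \eqref{E:maxdiff}.
\end{pf}

\subsection{Limiting form}

Without Assumption~\ref{A:k}, the maximum condition still holds at $u^*$ up to a limit. The next result requires only part of the hypotheses of \cite{SS}.

\begin{theorem}\label{T:limit}
Let Assumptions~\ref{A:f} and~\ref{A:a} hold, and let $u^*$ minimize $\J_\mu$ over $\U$. There are radii $R_N\to\infty$ and controls $u_N\in\U$ with $\|u_N-u^*\|_{L^\infty}\to0$ such that the functions
\begin{equation*}
\tilde h_N^\theta=\one_{K_{R_N}}(\theta)\,h_{u_N}^\theta
\end{equation*}
converge to $h_{u^*}^\theta$ uniformly on $[0,T]\times U$ for each $\theta$, and satisfy, for a.e.\ $t$,
\begin{equation}\label{E:limit}
\lim_{N\to\infty}\max_{w\in U}\E_\mu\big[\tilde h_N^\theta(t,w)-\tilde h_N^\theta(t,u^*(t))\big]=0 .
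\end{equation}
\end{theorem}

We use the variational principle of \cite{Eke} in the following form. Let $F$ be continuous and bounded below on a complete metric space $(X,\rho)$, and let $F(z^*)\le\inf F+\delta^2$ with $\delta>0$. Then some $z\in X$ satisfies $\rho(z,z^*)\le\delta$ and $F\ge F(z)-\delta\rho(z,\cdot)$ on $X$. The idea of applying it to an approximation of the ensemble comes from \cite{Vin} and \cite{BK}.

\begin{pf}
Choose $R_N\ge N$ so that the integral of $2M$ outside $K_{R_N}$ is at most $4^{-N}$, and let $F_N(u)=\E_\mu[\one_{K_{R_N}}\J^\theta(u)]$. By \eqref{E:M}, $F_N$ is bounded and $F_N(u^*)\le\inf_\U F_N+4^{-N}$. On $K_{R_N}$ the switching functions are bounded and the estimate of Lemma~\ref{L:var} is uniform, so this estimate can be integrated in $\theta$. In particular, $F_N$ is continuous for the $L^\infty$ norm, for which $\U$ is complete. Ekeland's principle gives $u_N\in\U$ with $\|u_N-u^*\|_{L^\infty}\le2^{-N}$ and
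\begin{equation*}
F_N(v)\ge F_N(u_N)-2^{-N}\|v-u_N\|_{L^\infty},\qquad v\in\U.
\end{equation*}
The convergence of $\tilde h_N^\theta$ follows from the continuous dependence recalled in Section~\ref{S:ham}.

Let $s_N=\E_\mu[\one_{K_{R_N}}\sigma_{u_N}^\theta]$. Take $v=u_N+\varepsilon(\sgn s_N-u_N)$, divide by $\varepsilon$, and let $\varepsilon\to0$. The integrated estimate yields
\begin{equation*}
\int_0^T\Delta(s_N(t),u_N(t))\diff t\le2^{1-N}.
\end{equation*}
These bounds are summable, so $\Delta(s_N(t),u_N(t))\to0$ for a.e.\ $t$. Fix such a time, at which also $u_N(t)\to u^*(t)$. For large $N$, all $i$ and both signs,
\begin{equation*}
1\pm u_i^*(t)\le2\big(1\pm u_{N,i}(t)\big).
\end{equation*}
Indeed, this is trivial if the left-hand side vanishes, and follows from the convergence otherwise. By \eqref{E:gap},
\begin{equation*}
\Delta(s,w)=\sum_{i=1}^m\big(s_i^+(1-w_i)+s_i^-(1+w_i)\big),
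\end{equation*}
where $s_i^\pm=\max(\pm s_i,0)$. Hence, for large $N$,
\begin{equation*}
\Delta(s_N(t),u^*(t))\le2\Delta(s_N(t),u_N(t))\longrightarrow0,
\end{equation*}
which is \eqref{E:limit}.
\end{pf}

\begin{remark}
Condition \eqref{E:maxdiff} follows from \eqref{E:limit} whenever the limit can be moved inside the expectation. The proof in \cite{SS} makes the analogous exchange for its atomic approximations, after noting that the covectors converge for each $\theta$. Its hypotheses dominate the states but not the switching functions, and the next section shows that this step can fail.
\end{remark}

\section{A counterexample}

Take $d=m=1$, $n=2$, $\alpha=1$, $\mu=\mathcal N(0,1)$ and $\psi(t)=T-t$. Up to a constant factor, this is the weight that the design procedure of \cite{SS} associates with a scalar integrator. Let $\Phi$ be the distribution function of $\mu$, and set
\begin{equation*}
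\lambda(\theta)=\tan\big(\pi\Phi(\theta)-\pi/2\big).
\end{equation*}
The function $\lambda$ is smooth on $\R$. Under $\mu$ it has the standard Cauchy law, so $\E_\mu[\cos(r\lambda)]=e^{-|r|}$ for all $r\in\R$. Consider the driftless system
\begin{equation}\label{E:example}
\dot x_1=u,\qquad\dot x_2=u\,\lambda(\theta)\cos\big(\lambda(\theta)x_1\big).
\end{equation}

\begin{proposition}\label{P:counter}
With these data, system \eqref{E:example} satisfies Assumptions~\ref{A:f}, \ref{A:a} and conditions \ref{S1}, \ref{S2}. The unique minimizer of $\J_\mu$ is $u^*=0$. Both sides of \eqref{E:max} are finite, and \eqref{E:max} fails for every $t<T$.
\end{proposition}

\begin{pf}
The vector field is smooth and bounded by $1+|\lambda(\theta)|$, which gives Assumption~\ref{A:f}. With $y(t)=\int_0^tu(\tau)\diff\tau$, the trajectory is
\begin{equation*}
x_u^\theta=\big(y,\sin(\lambda(\theta)y)\big).
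\end{equation*}
Thus $|x_u^\theta|\le T+1$ and $|\partial_\theta x_u^\theta|\le T|\lambda'(\theta)|$, which gives Assumption~\ref{A:a} and \ref{S1}. Next,
\begin{equation*}
\E_\mu\big[|x_u^\theta|^2\big]=y^2+\tfrac12\big(1-e^{-2|y|}\big)=\varphi(|y|),
\end{equation*}
where $\varphi(r)=r^2+\frac12(1-e^{-2r})$. We have $\varphi(0)=0$, $\varphi'(0)=1$, and $\varphi''(r)=2-2e^{-2r}>0$ for $r>0$. So $\varphi$ is convex and increasing on $[0,\infty)$, and $\varphi(r)>r$ for $r>0$. As $y$ is linear in $u$, condition \ref{S2} follows.

By Fubini's theorem, $\langle\psi,u\rangle_{L^2}=\int_0^Ty\diff t$. Therefore
\begin{equation*}
\J_\mu(u)=\int_0^T\big(\varphi(|y|)-y\big)\diff t\ge0,
\end{equation*}
with equality exactly when $y\equiv0$, that is, when $u=0$.

Along $u^*=0$ we have $x^\theta\equiv0$, and \eqref{E:adjoint} becomes $\dot p^\theta=0$, $p^\theta(T)=0$. So $p^\theta\equiv0$ for every $\theta$, whatever the value of $p_0$, and nontriviality forces $p_0<0$. With $p_0=-1$,
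\begin{equation*}
h_{u^*}^\theta(t,w)=(T-t)\,w\qquad\text{for all }\theta .
\end{equation*}
The left-hand side of \eqref{E:max} is $T-t$, and the right-hand side is $0$.
\end{pf}

\begin{remark}
Each individual state cost has zero derivative at $u=0$, whereas their average has a corner there. Convexity of the average does not prevent this.

The example also shows that the integrability exponent in Assumption~\ref{A:k} cannot be lowered. For $u=\varepsilon v$ we have $|y|\le\varepsilon T$ and $\sin^2(\lambda y)\le|\lambda y|$. So \eqref{E:k} holds with $k=T^2(1+T+|\lambda|)$, and $\E_\mu[k^r]<\infty$ for every $r\in(0,1)$.
\end{remark}

\section{Conclusion}

A square-integrable bound on the trajectories and convexity of the averaged cost do not imply the ensemble maximum principle, even for smooth dynamics and a Gaussian prior. For smooth dynamics of linear growth, the trajectory bound alone gives a limiting form of the principle. Adding an integrable upper bound on the difference quotients of the individual costs gives the exact form, by an integration by parts and Fatou's lemma. This bound is automatic for the linear Gaussian ensembles of Bayesian input design. We do not claim that it is necessary, and our argument relies on the free endpoint and on the affine dependence on the control.

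\end{document}
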